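# Low-rank inexact projections onto the Euclidean distance matrix cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how small the embedding dimension of an inexact projection onto the cone of Euclidean distance matrices (EDMs) can be. Inexactness is measured by the $\epsilon$-subdifferential, and the error must be at most $\eta/2$ times the squared distance from the output to a reference matrix, with $0<\eta<2$. If the reference is an EDM with embedding dimension $d$ and coherence $\nu$, then every input has such a projection in dimension $\lceil4\nu/\eta\rceil+2d$, whatever the number of points. The leading term is optimal: for every reference configuration whose points are repeated sufficiently often, some input requires dimension at least $4\nu/\eta-2\nu$. For the reduced EDM cone, in contrast, inexactness allows no reduction in dimension. As an application, suppose that an EDM problem has a unique solution and that the exact primal–dual hybrid gradient method converges at a uniform linear rate. Then the method still converges linearly with iterates of a fixed embedding dimension, determined by that rate and the coherence of the solution.

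## 1 Introduction

This paper concerns the use of low-rank matrices as inexact proximal steps in optimization over Euclidean distance matrices (EDMs). An $n\times n$ EDM has entries $X_{ij}=\|z_i-z_j\|^2$ for some points $z_1,\ldots,z_n\in\mathbb R^d$, and the least such $d$ is its *embedding dimension*. These matrices form a closed convex cone $\mathbb D^n$.

A point $X$ of a closed convex set $\mathcal K$ is an *$\epsilon$-projection* of $A$ onto $\mathcal K$ if

$$\langle A-X,\,U-X\rangle\le\epsilon\quad\text{for all }U\in\mathcal K.\tag{1}$$

This is a standard definition of an inexact proximal step [14, 15]. Jiang and Yao [9] combine it with a relative error test of the form

$$\epsilon\le\tfrac{\eta}{2}\|X-X_0\|^2\tag{2}$$

in a primal–dual hybrid gradient (PDHG) method. They write the test for the dual update, with the previous iterate in the role of $X_0$. We use the same form for the projected variable and call $X_0$ the *anchor*. Their inexact steps come from truncating the eigen-decomposition in the projection onto a larger cone, the reduced EDM cone.

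This raises a basic question: how low can the embedding dimension of a matrix satisfying (1) and (2) be? The difficulty is that (1) ranges over an unbounded set. It therefore forces $A-X$ to lie exactly in the polar cone, however large $\epsilon$ is.

**Contributions.** We show that the answer depends on which cone is used. For the reduced cone, no $\epsilon$-projection has lower dimension than the exact projection (Proposition 1). For $\mathbb D^n$ and any $r\ge3$, every input has an $\epsilon$-projection $X$ of embedding dimension at most $r$ with

$$\epsilon\le\frac{2r\nu}{(r-d)^2}\|X-X_0\|^2$$

for all EDMs $X_0$ of embedding dimension $d<r$ at once (Theorem 1). Here $\nu$ is the coherence of $X_0$, that is, one plus the largest squared Mahalanobis distance of its points from their mean.

For every anchor with sufficiently repeated points, the coefficient cannot be replaced by a fixed number below $2\nu/(r+2\nu)$ (Theorem 2). The dimension required by (2) is then $4\nu/\eta$, up to an additive error of $2\nu$. For the zero anchor, the best coefficient valid for all $n$ is exactly $2/(r+2)$.

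Since the output does not depend on the anchor, the unknown solution of an optimization problem can serve as one. If this solution is unique and exact PDHG halves the distance to the saddle points every $j$ steps, then iterates of embedding dimension $O(\nu j)$ achieve a comparable rate (Theorem 3).

**Related work.** Several justifications of low-rank projections are known. Souto, Garcia, and Veiga [16] increase the truncation rank until the discarded part is negligible. Garber [7] shows that truncation is exact near a solution with a spectral gap. Other analyses compare the step only with low-rank matrices [1, 11], and so do not give (1). Prakhya and Wang [13] study PDHG for semidefinite programs with errors of type (1), using conditional gradient steps and summable tolerances. Theorem 1 gives (1) on the whole cone at a prescribed dimension, for every input and without a spectral gap. We know of no earlier bound of this kind.

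Our proofs use ideas from the analysis of low-rank factorizations. Mei, Misiakiewicz, Montanari, and Oliveira [12] show that local optima of rank $r$ solve the MaxCut relaxation up to an error of order $1/r$. The landscape of the squared stress with exact low-dimensional data is studied in [5, 6, 17], and we use the second-order test directions of [6, Lemma 3.3]. The main new ingredients are the potential (10), which makes the error quadratic in the distance to any anchor, and the compression inequality of Lemma 1. In the lower bound, restricting competitors to linear functions of Gaussian-like labels is an idea familiar from Grothendieck-type problems; see [10].

**Outline.** Section 2 collects properties of EDMs and proves the compression inequality. Section 3 constructs the inexact projections, and Section 4 proves the lower bound. Section 5 applies the construction to PDHG.

## 2 Euclidean distance matrices

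Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices and $\mathbb H^n$ the subspace with zero diagonal. We use $\langle X,U\rangle=\frac12\operatorname{tr}(XU)$ and its norm $\|\cdot\|$, so that $\langle X,U\rangle=\sum_{i<j}X_{ij}U_{ij}$ on $\mathbb H^n$. The factor $\frac12$ has no effect on (2). The Frobenius norm is $\|\cdot\|_F$, the entrywise product is $\circ$, and $J=I-\mathbf 1\mathbf 1^T/n$. The diagonal of $Y$, as a vector, is $\operatorname{diag}Y$. We write $\operatorname{Diag}$ for the diagonal matrix formed from a vector or from the diagonal of a matrix. A matrix is *centered* if its columns are orthogonal to $\mathbf 1$.

**Gram matrices and Laplacians.** For $Y\in\mathbb S^n$ and $W\in\mathbb H^n$, define

$$K(Y)_{ij}=Y_{ii}+Y_{jj}-2Y_{ij},\qquad L(W)=\operatorname{Diag}(W\mathbf 1)-W.$$

Then $K(JYJ)=K(Y)$ and

$$\langle W,K(Y)\rangle=\operatorname{tr}(L(W)Y).\tag{3}$$

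We have $\mathbb D^n=\{K(Y)\mid Y\succeq0\}$. The EDMs of embedding dimension at most $r$ form the closed set

$$\mathbb D^n(r)=\{K(ZZ^T)\mid Z\in\mathbb R^{n\times r}\},$$

where $Z$ can be taken centered. If $Y$ is centered and $y=\operatorname{diag}Y$, expanding the squares gives

$$\|K(Y)\|^2=2\|Y\|_F^2+y^TQy,\qquad Q=nI+\mathbf 1\mathbf 1^T.\tag{4}$$

In particular, a bound on $K(ZZ^T)$ gives a bound on a centered $Z$.

**Coherence.** Let $X_0\in\mathbb D^n$ have embedding dimension $d$, and let $p_1,\ldots,p_n\in\mathbb R^d$ be a realization with mean zero. Let $H$ be the orthogonal projector onto the span of $\mathbf 1$ and the $d$ coordinate vectors of the realization. Following [3], up to normalization, we define the *coherence*

$$\nu(X_0)=n\max_iH_{ii}=1+\max_ip_i^T\Sigma^{-1}p_i,\qquad\Sigma=\frac1n\sum_ip_ip_i^T.\tag{5}$$

It satisfies $d+1\le\nu\le n$, and $\nu(0)=1$. We write $X_0^{[N]}$ for the EDM obtained by repeating every point $N$ times. It has the same $d$ and $\nu$ as $X_0$.

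**Lemma 1.** *Let $P=I-H$ and $\nu=\nu(X_0)$. Then $\|K(P\Delta P)\|^2\le\nu\|K(\Delta)\|^2$ for all $\Delta\in\mathbb S^n$.*

*Proof.* Put $h=\nu/n$. The matrix $C=hI-\operatorname{Diag}(H)+H\circ H$ is positive semidefinite. Since $H^2=H$, we have $C\mathbf 1=h\mathbf 1$, and hence $C\succeq h\mathbf 1\mathbf 1^T/n$. Therefore

$$I-P\circ P=hI+\operatorname{Diag}(H)-C\preceq h(2I-\mathbf 1\mathbf 1^T/n)=2\nu Q^{-1}.\tag{6}$$

Since $PJ=P$, we may assume that $\Delta$ is centered. Write $\Gamma=P\Delta P$, $\delta=\operatorname{diag}\Delta$, and $\gamma=\operatorname{diag}\Gamma$. For $y\in\mathbb R^n$ and $D=\operatorname{Diag}(y)$,

$$y^T\gamma=y^T\delta-\operatorname{tr}\big((JDJ-PDP)(\Delta-\Gamma)\big).$$

Moreover, $\|JDJ-PDP\|_F^2=y^T(J\circ J-P\circ P)y$ and $J\circ J=I-2Q^{-1}$. The Cauchy–Schwarz inequality gives

$$(y^T\gamma)^2\le\tfrac12\,y^T(I-P\circ P)y\,\big(\delta^TQ\delta+2\|\Delta-\Gamma\|_F^2\big).$$

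Taking $y=Q\gamma$ and using (6), we obtain

$$\gamma^TQ\gamma\le\nu\big(\delta^TQ\delta+2\|\Delta-\Gamma\|_F^2\big).$$

The result follows from (4), because $\nu\ge1$ and $\|\Delta\|_F^2=\|\Gamma\|_F^2+\|\Delta-\Gamma\|_F^2$. □

## 3 Inexact projections of low rank

### 3.1 Problem formulation

For a cone $\mathcal K$, condition (1) is equivalent to

$$\langle X-A,U\rangle\ge0\ \text{ for all }U\in\mathcal K,\qquad\langle X-A,X\rangle\le\epsilon.$$

For $\mathcal K=\mathbb D^n$ the diagonal of $A$ plays no role, so we take $A\in\mathbb H^n$. By (3), an EDM $X$ is an $\epsilon$-projection of $A$ if and only if

$$L(X-A)\succeq0,\qquad\langle X-A,X\rangle\le\epsilon.$$

A candidate can thus be checked by computing one smallest eigenvalue.

The *reduced* EDM cone is $\mathbb D_0^n=\{X\in\mathbb S^n\mid JXJ\preceq0\}$. There, $\operatorname{rank}(JXJ)$ plays the role of the embedding dimension.

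**Proposition 1.** *If $X$ is an $\epsilon$-projection of $A\in\mathbb S^n$ onto $\mathbb D_0^n$ for some finite $\epsilon$, then*

$$\operatorname{rank}(JXJ)\ge\operatorname{rank}\big(J\,\Pi_{\mathbb D_0^n}(A)\,J\big),$$

*where $\Pi_{\mathbb D_0^n}$ is the exact projection.*

*Proof.* The cone contains $-vv^T$ for every $v$, so $X\preceq A$. Hence $JXJ$ has at least as many negative eigenvalues as $JAJ$. The exact projection subtracts the positive part of $JAJ$ from $A$ [8], so the right-hand side is the number of negative eigenvalues of $JAJ$. □

A truncation that lowers this rank therefore never satisfies (1). The same holds when the truncation is used in a dual update, because the proof needs only that $A-X$ lies in the polar cone. From now on, all projections are onto $\mathbb D^n$.

### 3.2 The zero anchor

Consider the squared stress $\varphi(Z)=\frac12\|K(ZZ^T)-A\|^2$ on $\mathbb R^{n\times r}$. It has a minimizer by (4). With $S=L(K(ZZ^T)-A)$, its gradient is $2SZ$. For $v\in\mathbb R^n$ and $a\in\mathbb R^r$, the coefficient of $t^2$ in $\varphi(Z+tva^T)$ is

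$$\|a\|^2\,v^TSv+2\,v^TL\big(K(Zaa^TZ^T)\big)v.\tag{7}$$

**Proposition 2.** *Let $r\ge1$, and let $Z$ be a local minimizer of $\varphi$. Then $X=(1+2/r)K(ZZ^T)$ is an $\epsilon$-projection of $A$ with $\epsilon=\frac2{r+2}\|X\|^2$.*

*Proof.* Write $\hat X=K(ZZ^T)$. Summing (7) over an orthonormal basis of $\mathbb R^r$ gives $rS+2L(\hat X)\succeq0$, which is $L(X-A)\succeq0$. From $SZ=0$ we get $\langle\hat X-A,X\rangle=0$. Hence $\langle X-A,X\rangle=\frac2r\langle\hat X,X\rangle=\frac2{r+2}\|X\|^2$. □

### 3.3 General anchors

Dilating the whole configuration creates an error even when the input is a low-dimensional EDM. To avoid this, we add a term to $\varphi$ that rewards expansion mainly in the thinnest directions.

Fix $\alpha\ge1$. For $G\in\mathbb S^r$, define

$$\psi(G)=\Big(\frac1r\operatorname{tr}G^{-\alpha}\Big)^{-1/\alpha}\ \text{ if }G\succ0,\qquad\psi(G)=0\ \text{ otherwise}.$$

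This function is continuous and positively homogeneous. At $G\succ0$ it is smooth, with gradient $T=\frac1r\psi(G)^{\alpha+1}G^{-\alpha-1}\succ0$, and

$$\operatorname{tr}(TG)=\psi(G),\qquad r\operatorname{tr}(T^2)\ge(\operatorname{tr}T)^2\ge1.\tag{8}$$

For the last inequality, the numbers $(\psi(G)/\lambda_i(G))^\alpha$ have mean one, and $\operatorname{tr}T$ is the mean of their powers with exponent $1+1/\alpha$.

If $V\in\mathbb R^{r\times m}$ has orthonormal columns, Jensen's inequality gives

$$\operatorname{tr}G^{-\alpha}\ge\operatorname{tr}(V^TG^{-\alpha}V)\ge m\big(\operatorname{tr}(V^TGV)/m\big)^{-\alpha}.$$

Thus, for $G\succ0$,

$$\psi(G)\le\Big(\frac rm\Big)^{1/\alpha}\frac{\operatorname{tr}(V^TGV)}m.\tag{9}$$

We now define a potential on $\mathbb R^{n\times r}\times\mathbb H^n$:

$$\Phi(Z,B)=\varphi(Z)+r\|B\|^2-2r\,\psi\big(Z^TL(B)Z\big).\tag{10}$$

**Lemma 2.** *Let $(Z,B)$ be a local minimizer of $\Phi$, and let $X=K(ZZ^T)$. Then $L(X-A)\succeq0$. Moreover, for every $V\in\mathbb R^{r\times m}$ with orthonormal columns,*

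$$\langle X-A,X\rangle\le\Big(\frac rm\Big)^{2/\alpha}\frac{2r}{m^2}\,\|K(ZVV^TZ^T)\|^2.\tag{11}$$

*Proof.* Put $S=L(X-A)$ and $G=Z^TL(B)Z$.

Suppose first that $G$ is not positive definite. Since $\psi\ge0$ and $\psi(G)=0$, the pair also locally minimizes $\varphi(Z)+r\|B\|^2$. Hence $B=0$, and $Z$ locally minimizes $\varphi$. If $JZ$ had full column rank, then $B=t(\mathbf 1\mathbf 1^T-I)$, for which $L(B)=tnJ$, would decrease $\Phi$ for small $t>0$. So $JZa=0$ for some unit vector $a$, and (7) gives $S\succeq0$. Also $SZ=0$, so the left-hand side of (11) is zero.

Now suppose that $G\succ0$, and let $T=\nabla\psi(G)$. Stationarity in $B$ and in $Z$ gives

$$B=K(ZTZ^T),\qquad SZ=2r\,L(B)ZT.\tag{12}$$

Thus $B$ has nonnegative entries, and $L(B)\succeq0$. Since $G$ and $T$ commute, we also have $Z^TSZ=2rGT\succ0$.

Let $v$ satisfy $Z^TL(B)v=0$. Replacing $Z$ by $Z+tva^T$ changes $G$ to $G+t^2(v^TL(B)v)aa^T$. By (7), the second-order condition reads

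$$\|a\|^2v^TSv+2v^TL\big(K(Zaa^TZ^T)\big)v\ge2r\,(a^TTa)\,v^TL(B)v.$$

We sum over the columns $a$ of $T^{1/2}$ and use (12) and (8):

$$(\operatorname{tr}T)\,v^TSv\ge2\big(r\operatorname{tr}(T^2)-1\big)\,v^TL(B)v\ge0.$$

Any $u\in\mathbb R^n$ can be written as $u=Zb+v$, with $b=G^{-1}Z^TL(B)u$ and $Z^TL(B)v=0$. By (12), $v^TSZ=0$. Therefore $u^TSu=b^TZ^TSZb+v^TSv\ge0$, which proves $S\succeq0$.

Finally, (3), (8), and (12) give

$$\|B\|^2=\operatorname{tr}(GT)=\psi(G),\qquad\langle X-A,X\rangle=\operatorname{tr}(Z^TSZ)=2r\|B\|^2.$$

Since $\operatorname{tr}(V^TGV)=\langle B,K(ZVV^TZ^T)\rangle$, inequality (9) implies

$$\|B\|\le\Big(\frac rm\Big)^{1/\alpha}\frac{\|K(ZVV^TZ^T)\|}m.$$

This proves (11). □

**Theorem 1.** *Let $r\ge3$. Every $A\in\mathbb H^n$ has an $\epsilon$-projection $X\in\mathbb D^n(r)$ such that*

$$\epsilon\le\frac{2r\,\nu(X_0)}{(r-d)^2}\,\|X-X_0\|^2\tag{13}$$

*simultaneously for all $d<r$ and all $X_0\in\mathbb D^n$ of embedding dimension $d$. Moreover, every local minimizer $(Z,B)$ of $\Phi$ gives an $\epsilon$-projection $K(ZZ^T)$ for which (13) holds with the additional factor $(r/(r-d))^{2/\alpha}$.*

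*Proof.* We start with the second claim. Since $\Phi(JZ,B)=\Phi(Z,B)$, we may take $Z$ centered. Let $Y_0$ be the centered Gram matrix of $X_0$, and let $H$ and $P$ be as in Lemma 1. The matrix $HZ$ has rank at most $d$. So there is a matrix $V$ with $m=r-d$ orthonormal columns and $HZV=0$. Since $PY_0=0$,

$$ZVV^TZ^T=PZVV^TZ^TP\preceq P(ZZ^T-Y_0)P.$$

The map $K$ takes positive semidefinite matrices to entrywise nonnegative ones. Lemma 1 therefore gives

$$\|K(ZVV^TZ^T)\|^2\le\big\|K\big(P(ZZ^T-Y_0)P\big)\big\|^2\le\nu(X_0)\|X-X_0\|^2.$$

The second claim follows from Lemma 2, with $\epsilon=\langle X-A,X\rangle$.

For the first claim, (9) with $V=I$ gives $\psi(Z^TL(B)Z)\le\|B\|\|X\|/r$, where $X=K(ZZ^T)$. Hence

$$\Phi(Z,B)\ge\tfrac12\|X-A\|^2-\tfrac1r\|X\|^2+r\big(\|B\|-\|X\|/r\big)^2.$$

As $r\ge3$ and $\Phi(0,0)=\frac12\|A\|^2$, minimizers with centered $Z$ exist and are bounded uniformly in $\alpha$. Let $\alpha\to\infty$ along a sequence on which they converge. The condition $L(X-A)\succeq0$ and the error bound for each $X_0$ pass to the limit. □

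## 4 Lower bound

We now show that the factor $2\nu/r$ in (13) is asymptotically necessary for every anchor configuration.

### 4.1 Reduction to a face

Adding a large normal component to the input confines the output to a prescribed face of the cone.

**Lemma 3.** *Let $F$ be a matrix with $n$ rows, and let $\bar X=K(F\bar CF^T)$ with $\bar C\succeq0$. Let $X_0\in\mathbb D^n$ and $0\le\theta<1$. Suppose that every $A\in\mathbb H^n$ has an $\epsilon$-projection $X\in\mathbb D^n(r)$ with $\epsilon\le\theta\|X-X_0\|^2$. Then there is $C\succeq0$ of rank at most $r$ such that $X=K(FCF^T)$ satisfies*

$$\|X-\bar X\|^2\le\theta\|X-X_0\|^2.\tag{14}$$

*Proof.* Let $R$ be the projector onto the orthogonal complement of the range of $[\mathbf 1\ \ F]$. Then $R=L(W)$ for $W=\operatorname{Diag}(R)-R$, and $\langle W,\bar X\rangle=0$. Let $X_t=K(Z_tZ_t^T)$, with $Z_t$ centered, be the assumed projection of $\bar X-tW$. Taking $U=\bar X$ in (1) gives

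$$\|X_t-\bar X\|^2+t\|RZ_t\|_F^2\le\theta\|X_t-X_0\|^2.$$

Since $\theta<1$, the matrices $Z_t$ are bounded as $t\to\infty$. Any limit point satisfies $RZ=0$, so it has the form $Z=\mathbf 1b^T+FV$. Take $C=VV^T$. □

### 4.2 Worst-case inputs

The construction takes a small group of points at the location that attains the maximum in (5). It spreads them into many new dimensions while moving them inward, which hides much of the change in their distances to the other points.

**Theorem 2.** *Let $X_0\in\mathbb D^{n_0}$ have coherence $\nu$. Let $r\ge1$ and $0\le\theta<2\nu/(r+2\nu)$. For all sufficiently large $N$ and $n=Nn_0$, some $A\in\mathbb H^n$ has no $\epsilon$-projection $X\in\mathbb D^n(r)$ with $\epsilon\le\theta\|X-X_0^{[N]}\|^2$.*

*Proof.* Let $p_1$ attain the maximum in (5), and let $\mathbf E$ denote the average over the $n_0$ points $p$. Put

$$\bar w=-\frac{\Sigma^{-1}p_1}{2\nu},\qquad\ell(p)=1+2\bar w^T(p_1-p)=\frac{1+p^T\Sigma^{-1}p_1}{\nu}.$$

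If $d=0$, the vectors are empty and $\ell=1$. In all cases,

$$\mathbf E\,\ell=\mathbf E\,\ell^2=1/\nu,\qquad\mathbf E\,[\ell(p)(p_1-p)]=0.\tag{15}$$

*The face.* Let $k$ be the largest integer with $36^k\le N$, and put $M=6^k$. Among the copies of $p_1$, select a set $\mathcal G$ of $M$ indices and one further index $i_*$. Call all other indices *ordinary*.

Label $\mathcal G$ by the $6^k$ vectors $g\in\mathbb R^k$ whose coordinates range over the list $(-\sqrt3,0,0,0,0,\sqrt3)$. The moments of a uniformly chosen label agree with those of a standard Gaussian vector up to order four. Let $F$ have rows

$$(p_i,\omega_i,g_i)=\begin{cases}(p,0,0)&i\text{ is an ordinary copy of }p,\\(p_1,1,g)&i\in\mathcal G\text{ has label }g,\\(p_1,M^{1/3},0)&i=i_*.\end{cases}$$

We use the scaled inner product $\langle\cdot,\cdot\rangle_N=\langle\cdot,\cdot\rangle/(nM)$. All limits are as $N\to\infty$, with $X_0$ and $r$ fixed.

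Let $\Lambda\in\mathbb H^n$ have entry $\ell(p)$ on each pair formed by an element of $\mathcal G$ and an ordinary copy of $p$, and zero elsewhere. By (15), $\|\Lambda\|_N^2\to1/\nu$.

*The target.* Put $s=1/M$, and let $\bar X$ be the EDM of the points $(p_i+s\omega_i\bar w,\ \sqrt{s/k}\,g_i)$. It has the form required in Lemma 3, and

$$\frac{(\bar X-X_0^{[N]})_{ij}}s=2(\omega_i-\omega_j)\bar w^T(p_i-p_j)+\frac{\|g_i-g_j\|^2}k+s\|\bar w\|^2(\omega_i-\omega_j)^2.$$

Between $\mathcal G$ and the ordinary indices, the mean squared difference of these entries from those of $\Lambda$ is $2/k+o(1)$. The at most $n$ entries between $i_*$ and ordinary indices are $O(M^{1/3})$. The at most $M^2$ entries within $\mathcal G\cup\{i_*\}$ are $O(1)$, and all remaining entries vanish. Consequently,

$$\big\|(\bar X-X_0^{[N]})/s-\Lambda\big\|_N\to0.\tag{16}$$

*The competitors.* Suppose that the conclusion fails for infinitely many $N$. For those $N$, Lemma 3 gives $X=K(FCF^T)$ satisfying (14). Since $\bar X\ne X_0^{[N]}$, also $X\ne X_0^{[N]}$. Write

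$$D=\frac{X-X_0^{[N]}}{\|X-X_0^{[N]}\|_N}=K(F\Delta F^T),$$

where $\Delta$ is a positive multiple of $C-(I_d\oplus0\oplus0)$. Partition $\Delta$ according to $(p,\omega,g)$. The block $\Delta_{gg}$ is positive semidefinite and has rank at most $r$. Let $t$ be its trace.

For $p\ne p_1$, the number $(p_1-p)^T\Delta_{pp}(p_1-p)$ is an entry of $D$ on at least $N^2/2$ pairs. Since $\|D\|_N=1$, its square is at most $2n_0M/N=o(1)$. Similarly, $M^{2/3}\Delta_{\omega\omega}$ is the entry between $i_*$ and each of at least $N/2$ ordinary copies of $p_1$. Hence $\Delta_{\omega\omega}^2\le2n_0M^{-1/3}=o(1)$.

The entry of $D$ between a label $g$ and an ordinary copy of $p$ is a quadratic polynomial in $g$, with quadratic part $g^T\Delta_{gg}g$. By the preceding estimates, its mean over $\mathcal G$ is

$$u(p)=t+2\Delta_{p\omega}^T(p_1-p)+o(1).$$

Its linear and quadratic parts are uncorrelated, so its variance is at least $2\|\Delta_{gg}\|_F^2\ge2t^2/r$. Thus $\|D\|_N=1$ implies

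$$\mathbf E\,u^2+2t^2/r\le1+o(1).$$

In particular, $u$ and $t$ are bounded, and (15) gives

$$\langle D,\Lambda\rangle_N=\mathbf E\,[u\ell]+o(1)=t/\nu+o(1).$$

By the Cauchy–Schwarz inequality, $\mathbf E\,u^2\ge\nu(\mathbf E\,[u\ell])^2=t^2/\nu+o(1)$. Combining these estimates, we obtain

$$\frac{\langle D,\Lambda\rangle_N^2}{\|\Lambda\|_N^2}=\frac{t^2}\nu+o(1)\le\frac r{r+2\nu}+o(1).$$

By (16), the same bound holds for the squared cosine of the angle between $X-X_0^{[N]}$ and $\bar X-X_0^{[N]}$. Therefore

$$\|X-\bar X\|^2\ge\Big(\frac{2\nu}{r+2\nu}-o(1)\Big)\|X-X_0^{[N]}\|^2,$$

which contradicts (14). □

Let $r_{\min}(X_0,\eta)$ be the least $r\ge1$ such that every input has an $\epsilon$-projection of embedding dimension at most $r$ satisfying (2).

**Corollary 1.** *Let $0<\eta<2$, and let $X_0$ be an EDM with embedding dimension $d$ and coherence $\nu$. Then*

$$\frac{4\nu}\eta-2\nu\ \le\ r_{\min}(X_0^{[N]},\eta)\ \le\ \Big\lceil\frac{4\nu}\eta\Big\rceil+2d.$$

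*The upper bound holds for all $N\ge1$, and the lower bound for all sufficiently large $N$. For the zero anchor and all sufficiently large $n$, $r_{\min}=\lceil4/\eta\rceil-2$.*

*Proof.* The upper bound follows from Theorem 1 and $(r-d)^2\ge r(r-2d)$. For the lower bound, apply Theorem 2 with $\theta=\eta/2$ to each positive integer $r<4\nu/\eta-2\nu$. For the zero anchor, Proposition 2 matches this lower bound. □

For example, a regular polygon has $d=2$ and $\nu=3$. With $\eta=1/2$ and sufficiently many repetitions, the required dimension lies between 18 and 28. No bound in terms of $d$ and $\eta$ alone is possible: one point apart from $n_0-1$ coincident points has $d=1$ and $\nu=n_0$.

## 5 Inexact PDHG with fixed embedding dimension

If the previous iterate is used as the anchor, the bound in Corollary 1 grows from one iteration to the next. Theorem 1 lets us anchor every step at the solution instead, without knowing it.

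### 5.1 Algorithm description

Consider the problem

$$\text{minimize}\quad\langle C,X\rangle+g(\mathcal BX)\qquad\text{subject to}\quad X\in\mathbb D^n,\tag{17}$$

where $C\in\mathbb H^n$, the map $\mathcal B$ is linear, and $g$ is closed, proper, and convex. This form includes the non-metric multidimensional scaling and maximum variance unfolding problems in [9]. We assume that the Lagrangian $\langle C,X\rangle+\langle z,\mathcal BX\rangle-g^*(z)$, with $X\in\mathbb D^n$, has a nonempty set $\mathcal W^\star$ of saddle points.

Choose constant stepsizes $\tau,\sigma>0$ with $\sigma\tau\|\mathcal B\|^2\le1/2$. The PDHG iteration [4] for $w=(X,z)$ is

$$X^{(k+1)}\approx\Pi_{\mathbb D^n}\big(X^{(k)}-\tau(C+\mathcal B^Tz^{(k)})\big),\tag{18a}$$

$$z^{(k+1)}=\operatorname{prox}_{\sigma g^*}\big(z^{(k)}+\sigma\mathcal B(2X^{(k+1)}-X^{(k)})\big).\tag{18b}$$

In (18a) we take any matrix in $\mathbb D^n(r)$ provided by the first part of Theorem 1. We write $\mathcal T$ for the iteration map with exact projections. Define the norm

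$$\|w\|_{\rm pd}^2=\tfrac1\tau\|X\|^2-2\langle z,\mathcal BX\rangle+\tfrac1\sigma\|z\|^2\ \ge\ \tfrac1{2\tau}\|X\|^2,$$

and let $\rho(w)$ be the distance from $w$ to $\mathcal W^\star$ in this norm.

### 5.2 Convergence analysis

**Theorem 3.** *Suppose that (17) has a unique solution $X^\star$, with embedding dimension $d$ and coherence $\nu$. Let $\rho_0=\rho(w^{(0)})$ and $0\le\delta\le\rho_0$. Suppose that an integer $j\ge1$ satisfies*

$$\rho(\mathcal T^jw)\le\tfrac12\max\{\rho(w),\delta\}\quad\text{whenever }\rho(w)\le\rho_0.\tag{19}$$

*If $r\ge136\,\nu j+2d$, then the iterates (18) satisfy*

$$\rho(w^{(kj)})\le\max\{(3/4)^k\rho_0,\ \delta\},\qquad k=0,1,\ldots.$$

*Proof.* Compare an inexact step from $w$, with error $\epsilon$, to an exact step from $\tilde w$. Let $e=(E,\zeta)=w-\tilde w$, and let $e^+=(E^+,\zeta^+)$ be the difference after the two steps. Applying (1) to each primal step, with the other output as the test point, and adding gives

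$$\big\langle\tfrac1\tau(E-E^+)-\mathcal B^T\zeta,\ E^+\big\rangle\ge-\epsilon/\tau.$$

Monotonicity of $\partial g^*$ gives

$$\big\langle\tfrac1\sigma(\zeta-\zeta^+)+\mathcal B(2E^+-E),\ \zeta^+\big\rangle\ge0.$$

The sum of these inequalities is $\langle e-e^+,e^+\rangle_{\rm pd}\ge-\epsilon/\tau$. Hence

$$\|e^+\|_{\rm pd}^2\le\|e\|_{\rm pd}^2+2\epsilon/\tau.\tag{20}$$

Put $\rho_k=\rho(w^{(k)})$ and $\theta=2r\nu/(r-d)^2\le1/(68j)$. Every saddle point has primal part $X^\star$. By (13) with anchor $X^\star$, the error $\epsilon_k$ in computing $X^{(k)}$ therefore satisfies $2\epsilon_k/\tau\le4\theta\rho_k^2$.

Saddle points are fixed by $\mathcal T$, so (20) yields $(1-4\theta)\rho_k^2\le\rho_{k-1}^2$. Applying (20) along the exact trajectory from $w^{(0)}$, we get

$$\|w^{(j)}-\mathcal T^jw^{(0)}\|_{\rm pd}^2\le4\theta\sum_{k=1}^j\rho_k^2\le\big((1-4\theta)^{-j}-1\big)\rho_0^2\le\frac{\rho_0^2}{16}.$$

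The last step uses $(1-4\theta)^j\ge1-4\theta j\ge16/17$. Together with (19), this gives $\rho_j\le\frac34\max\{\rho_0,\delta\}\le\rho_0$. The argument can therefore be repeated on each block of $j$ iterations. □

With $\delta=0$, assumption (19) says that exact PDHG converges at a uniform linear rate, and the iterates of fixed dimension then converge linearly to $X^\star$. With $\delta>0$, a finite $j$ exists whenever $\mathcal W^\star$ is bounded. Indeed, the continuous functions $\rho(\mathcal T^jw)$ decrease pointwise to zero [4], and Dini's theorem applies. In either case, $j$ depends on the problem and may depend on $n$.

## 6 Conclusions

Low-rank matrices can serve as inexact projections onto the EDM cone in the strict sense of (1), although the reduced cone allows no such saving. The dimension needed for a relative error test is governed by the coherence of the anchor, and its worst-case leading term is $4\nu/\eta$. The projections come from local minimizers of an explicit potential, with the constant in (13) reached as $\alpha\to\infty$. We have not bounded the arithmetic cost of finding these minimizers or tested the method numerically. Both are needed for a practical comparison with eigenvalue truncation.
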